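# Is the New Map Closer? Point Identification with Two Vintages of a Mismeasured Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a dataset is revised, its users expect the new version to be closer to the truth more often than not. We ask what this expectation identifies. Suppose that each revision is an improvement with an unknown probability above one half, which may vary with the size of the revision. We show that two versions and one sufficiently informative outcome can then identify the joint distribution of the outcome, the true regressor and both errors. The errors may be biased, dependent on each other and dependent on the truth. The result has an exact threshold. It holds when the density of near ties between the versions vanishes at most linearly, and it can fail at every faster power rate. We also provide a consistent estimator.

## 1 Introduction

Many studies regress an economic outcome on the crop productivity maps of the FAO-GAEZ project. Araujo and Possebom (2025), henceforth AP, document that versions 3 and 4 of these maps disagree substantially. They treat the versions as two proxies with nonclassical errors and bound the effect of one standard deviation of true productivity. Their upper bound is the standard deviation of the residualized outcome, so it does not involve the maps at all. In their three applications, it is between 4 and 25 times the lower bound.

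The two proxies are not interchangeable, because one was built to improve on the other. AP use this fact only in their Remark 4, which ranks the two error variances. We ask what can be learned from a ranking by frequency: place by place, the new version is the closer one more often than not.

Our starting point is that the new version is closer exactly when the truth lies on its side of the midpoint between the two versions. A revision is therefore a noisy answer to the question "is the truth above this midpoint?" The difficulty is that the midpoint is itself a nonclassical measurement of the truth, and that we do not know how often the answer is wrong.

Our main result (Proposition 1) is that these answers, combined with the outcome, identify the entire latent distribution. It follows that the standardized effect studied by AP, the effect in physical units and the nonparametric regression function are all point identified. We do not need conditional independence between the proxies, a normalization of their bias, monotonicity or validation data. Smoothness is required only of the true measurement process, and not of the rival explanations that we rule out.

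Our second result (Proposition 2) shows where identification ends. Let the density of the midpoint $m$ given the truth $x$ behave like $|x-m|^\alpha$ near a tie. The benchmark case is $\alpha=0$. Identification holds for $\alpha\le 1$. For every $\alpha>1$, there are two linear models with the same data and different standardized effects.

These conclusions have a price. We restrict the relation between the errors and the outcome more than AP do. We also require that the chance of an improvement not depend on where the truth lies. We do not claim that the FAO-GAEZ revisions satisfy this requirement, and we do not reanalyze the data.

**Related Literature.** The standard route to point identification with nonclassical errors is due to Hu (2008) and Hu and Schennach (2008). It requires two measurements that are independent given the truth, together with a normalization that locates the truth within one of them. Egami and Shin (2026) allow shared errors by conditioning on additional observed information. Hu, Schennach and Shiu (2022) use one measurement, but need a monotone regression with an independent additive shock. Other work derives bounds from restrictions on the errors' moments (Black, Berger and Scott, 2000; Meza, 2026; Ogut and Yin, 2026). Our identifying restriction is instead a conditional form of the closeness criterion of Pitman (1937). To our knowledge, it has not been used for this purpose.

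Our work also relates to regressors that are known only to lie in an interval. Manski and Tamer (2002) and Fankhauser and Peled (2026) obtain bounds in that setting, under weaker conditions on the outcome than ours. Dependent censoring is a classical obstacle to identification (Tsiatis, 1975). Here the censoring point depends on the truth and the reported side may be wrong, yet the outcome restores identification.

Four ingredients have antecedents. Hu and Sasaki (2017) use support restrictions and triangular structure for measurements with independent errors. Learning an error rate where the correct answer is certain is familiar from the misclassification literature (Hausman, Abrevaya and Scott-Morton, 1998). Lemma A.1 uses the classical reduction of an Abel equation (Gorenflo and Vessella, 1991). Lemma A.2 builds on the principle that local operators are differential operators (Peetre, 1959).

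**Paper Organization.** Section 2 explains the idea. Section 3 states the assumptions and the identification results. Section 4 discusses estimation, Section 5 offers practical guidance, and Section 6 concludes. The proofs are in the appendices.

## 2 A Revision as a Comparison

Let $Y$ be the outcome and $X$ the true regressor, in the units of the maps. The old and new versions are $Z_1=X+U_1$ and $Z_2=X+U_2$. Define the midpoint, size and direction of the revision by

$$M=\frac{Z_1+Z_2}{2},\qquad \Delta=|Z_2-Z_1|,\qquad S=\operatorname{sign}(Z_2-Z_1).$$

Then

$$U_1^2-U_2^2=2\,\Delta\, S\,(X-M).\tag{1}$$

Call $S^*=\operatorname{sign}(X-M)\,\mathbf 1\{\Delta>0\}$ the correct direction. By (1), the new version is strictly closer if and only if $S=S^*\neq0$.

### 2.1 Why Is a Ranking of Variances Not Enough?

Suppose that $Y=bX+\epsilon$, where $b>0$ and $\epsilon$ is uncorrelated with $(X,Z_1,Z_2)$. Consider the rival claim that the truth is $Y/b$. Its errors are $U_k-\epsilon/b$, so both error variances and their covariance rise by $Var(\epsilon)/b^2$. The rival therefore preserves a positive error covariance and the ranking of the variances. Its standardized effect is $\sqrt{Var(Y)}$, which is AP's upper bound. Unless the variance of $X$ in map units is known, these two restrictions can never exclude it.

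### 2.2 An Example with Suitability Classes

Suppose that $X$, $Z_1$ and $Z_2$ take values in $\{1,\dots,J\}$ and that $|U_2|\le|U_1|$ always. Let $Y$ be independent of the proxies given $X$. Divide its range into cells $C_1,\dots,C_J$, and suppose that the matrix $K_{jk}=\mathbb P(Y\in C_k\mid X=j)$ is nonsingular.

Let $E_j^+=\{S=1,\ M>j-1\}$ and $E_j^-=\{S=-1,\ M<j+1\}$, except that $E_1^+$ and $E_J^-$ are the whole sample space. By (1), $X\ge j$ on $E_j^+$ and $X\le j$ on $E_j^-$. The observable matrices $P^\pm_{jk}=\mathbb P(E_j^\pm,\ Y\in C_k)$ therefore satisfy

$$P^+=RK,\qquad P^-=LK,$$

where $R_{ji}=\mathbb P(E_j^+,X=i)$ is upper triangular and $L_{ji}=\mathbb P(E_j^-,X=i)$ is lower triangular. If their diagonal entries are positive, then

$$P^-(P^+)^{-1}=L\,R^{-1}.$$

Gaussian elimination recovers $R^{-1}$ up to the scale of its rows. Multiplying by $P^+$ and rescaling each row to sum to one gives $K$.

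Neither direction of revision suffices alone. Upward revisions leave room for mixing a class with higher ones, and downward revisions for mixing it with lower ones. Together they leave no room. With a continuous regressor, a new ambiguity survives both: a rival can replace a level of the truth by a combination of derivatives at that level. This ambiguity produces our threshold.

## 3 Econometric Framework and Identification

A *structure* is a joint distribution $Q$ of the real random variables $(Y,X,Z_1,Z_2)$. Two structures are *observationally equivalent* if they give $(Y,Z_1,Z_2)$ the same distribution. In a linear model, the standardized effect is

$$\beta=\frac{Cov(X,Y)}{\sqrt{Var(X)}}.$$

We omit covariates. If the assumptions below hold conditionally on covariates, our results apply conditionally and so identify the residualized coefficient too.

### 3.1 Assumptions

**Assumption 1 (Nondifferential Errors).** *$Y$ is independent of $(Z_1,Z_2)$ given $X$.*

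This is the distributional counterpart of AP's assumption that the errors are uncorrelated with the outcome shock. It does not restrict the joint distribution of $(X,U_1,U_2)$.

**Assumption 2 (Closer More Often than Not).** *We have $Q(X=M,\ \Delta>0)=0$. For some unknown measurable function $\pi:(0,\infty)\to(1/2,1]$,*

$$Q\big(|U_2|<|U_1|\ \big|\ X,M,\Delta\big)=\pi(\Delta)\quad\text{on }\{\Delta>0\}.$$

Conditioning on $(M,\Delta)$ means seeing the two published values without their dates. Assumption 2 says that the closer value is the newer one with probability $\pi(\Delta)$. Almost half of the revisions may be harmful, and unrevised places are unrestricted. By (1), the assumption implies $\mathbb E[U_2^2]\le\mathbb E[U_1^2]$.

**Assumption 3 (Informative Outcome).** *If $\phi(X)$ is integrable and $\mathbb E[\phi(X)\mid Y]=0$, then $\phi(X)=0$ almost surely.*

This completeness condition replaces the nonsingularity of $K$ in Section 2.2. It holds whenever $X$ is bounded and $Y=b_0+bX+\epsilon$, with $b\ne0$ and $\epsilon$ independent of $X$. In that case $\mathbb E[\phi(X)\mid Y]=0$ forces the entire function $s\mapsto\mathbb E[\phi(X)e^{isbX}]$ to vanish near the origin, and hence everywhere.

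**Assumption 4 (Regular Revisions with Exponent $\alpha>-1$).** *After a common affine change of the units of $X$, $Z_1$ and $Z_2$:*

*(i) $0<X<1$ almost surely.*

*(ii) For $m\in(0,1)$,*

$$Q(\Delta>0,\ M\in dm\mid X=x)=w(m)\,h_\pm(m,x)\,|x-m|^\alpha\,dm,$$

*where $h_+$ applies when $x>m$ and $h_-$ when $x<m$. The function $w$ is positive and measurable. The functions $h_\pm$ belong to $C^2([0,1]^2)$ and satisfy $h_\pm(x,x)>0$ for all $x\in[0,1]$.*

*(iii) $Q(M>\bar x\mid\Delta)>0$ almost surely on $\{\Delta>0\}$, where $\bar x$ is the essential supremum of $X$.*

The researcher need not know the change of units, $w$, $h_\pm$ or $\alpha$. The distribution of $X$ may have atoms and gaps. Part (iii) says that the maps sometimes overshoot the best land.

For an example, let $X$ be bounded and draw two readings from a nondegenerate bivariate normal distribution. Its means, variances and correlation may be arbitrary smooth functions of $X$. Publish the closer reading second with probability $0.6$. Then Assumptions 2 and 4 hold with $\alpha=0$.

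Positive exponents describe a publisher who avoids marginal changes. If a revision is issued with probability proportional to $|U_1^2-U_2^2|^\alpha$, then (1) produces the factor $|x-m|^\alpha$.

### 3.2 Identification

**Proposition 1.** *Let $Q$ satisfy Assumptions 1, 2 and 4 with $\alpha\le1$. Let $\tilde Q$ satisfy Assumptions 1, 2 and 3. If $Q$ and $\tilde Q$ are observationally equivalent, then $Q=\tilde Q$.*

*In particular, a data-generating process that satisfies Assumptions 1–4 with $\alpha\le1$ is the only structure that fits the data and satisfies Assumptions 1–3.*

**Proof.** See Appendix A. ∎

The rival $\tilde Q$ may have an unbounded truth, a different function $\pi$ and no densities of any kind.

The proof has a simple outline. Where the maps overshoot, every upward revision is a mistake, and this reveals $\pi$. We can then undo the mistakes in distribution. Next, each smooth function $\psi(X)$ has two conditionally unbiased estimators, one using places with $S^*=1$ and one using places with $S^*=-1$. Their difference has mean zero given $Y$, so it has mean zero given the rival's truth as well.

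At a rival truth $x$, the mean of the first estimator depends only on $\psi$ to the left of $x$. The mean of the second depends only on $\psi$ to the right. Their common value must be a combination of derivatives of $\psi$ at $x$. The condition $\alpha\le1$ excludes derivatives beyond the first, and nonnegativity of probabilities excludes the first.

When $\alpha>1$, a second derivative can survive.

**Proposition 2.** *For every $\alpha>1$ and every constant $\pi\in(1/2,1]$, there are observationally equivalent structures $Q$ and $\tilde Q$ such that:*

*(a) both satisfy Assumptions 1–3 with this $\pi$, and $Q$ satisfies Assumption 4 with exponent $\alpha$;*

*(b) both have $0<X<1$ and $\mathbb E[Y\mid X]=X$;*

*(c) their standardized effects differ.*

**Proof.** See Appendix B. ∎

Intuitively, the rival moves some of the outcome's noise into the truth. This normally pushes probability across the midpoint and contradicts the distribution of $S^*$. If near ties are rare enough, the truth can be spread out without any crossing.

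**Remark 1.** Assumption 4(iii) serves only to identify $\pi$. It can be dropped if $\pi$ is known, as when no revision is harmful. If $\pi$ is known to be constant, $Q(\Delta>0,\ M>\bar x)>0$ suffices.

**Remark 2.** A researcher may trust only revisions whose size lies in a known set $\mathcal D\subset(0,\infty)$. The proof is unchanged if $\{\Delta\in\mathcal D\}$ replaces $\{\Delta>0\}$ in the assumptions and in the definition of $S^*$.

**Remark 3.** Assumption 2 is more than a statement about the overall share of improvements. It excludes jointly normal classical errors, for which the chance of an improvement tends to one half at near ties. Some such exclusion is to be expected. In the fully normal model, an error shared by both versions cannot be separated from the truth (Reiersøl, 1950).

## 4 Estimation

In the example of Section 2.2, $K$ is a smooth function of cell probabilities, so its sample analog is $\sqrt n$-consistent by the delta method. For the general case, we use minimum distance (Wolfowitz, 1957).

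Let $\mathcal X\subset(0,1)$ be a known compact interval that contains the support of $X$. A structure satisfying Assumption 1 can be written as $G\otimes\kappa$, where $G$ is the distribution of $(X,Y)$ and $\kappa(\cdot\mid x)$ is the distribution of $(Z_1,Z_2)$ given $X=x$. Let $d$ be the bounded Lipschitz distance between distributions.

Choose a set $\mathcal K$ of kernels that are weakly continuous in $x\in\mathcal X$. We require $\mathcal K$ to be compact under $\sup_x d(\kappa(\cdot\mid x),\kappa'(\cdot\mid x))$. We also require every $G\otimes\kappa$ with $\kappa\in\mathcal K$ and $X\in\mathcal X$ to satisfy Assumptions 2 and 4 with $\alpha\le1$.

One such set takes a constant $\pi\in[0.51,1]$ and a density for $(M,\Delta)$ on $(0,1)^2$ given $X=x$. The density has a fixed positive lower bound and fixed bounds on its $C^2$ norm and on the Lipschitz constant of its second derivatives, in all three arguments. Compactness follows from the Arzelà–Ascoli theorem.

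The estimator $(\hat G,\hat\kappa)$ minimizes, up to $1/n$, the distance $d$ between the empirical distribution of $(Y,Z_1,Z_2)$ and the one implied by $G\otimes\kappa$. The minimization is over $\kappa\in\mathcal K$ and all $G$ on $\mathcal X\times\mathbb R$ whose $Y$-marginal is the empirical one. Let $\hat\beta$ be the standardized effect under $\hat G$.

**Proposition 3.** *Suppose that the sample is i.i.d. from $G_0\otimes\kappa_0$, where $\kappa_0\in\mathcal K$, Assumption 3 holds, $\mathbb E|Y|<\infty$ and $Var(X)>0$. Then, almost surely, $\hat G\to G_0$ weakly and $\hat\beta\to\beta$. This remains true if $o(n)$ of the proxy pairs are replaced by arbitrary values.*

**Proof.** See Appendix C. ∎

We do not derive a convergence rate or confidence intervals for the continuous case. Like other problems that rely on completeness, it may be severely ill-posed.

## 5 Recommendations to the Practitioner

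First, ask why the values were revised. Assumption 2 best describes a process that compares two candidate values and picks the better one with some fixed reliability. It is less credible if the publisher is much more reliable when one candidate is far better than the other.

Second, ask whether marginal changes are published. A rule that suppresses them raises $\alpha$, and Proposition 2 shows that this can destroy identification.

Third, check that the outcome is rich enough. A binary outcome cannot satisfy Assumption 3 if the truth takes more than two values.

Lastly, report AP's bounds next to the point estimate. The comparison shows how much the conclusion owes to the assumptions made here.

## 6 Conclusion

The order in which two versions of a dataset were published carries identifying information. If the newer version is the closer one with a probability above one half that depends only on the size of the revision, two dependent and biased proxies can identify the full latent distribution. The result holds up to and including a linear rate of decay in near ties, and this rate cannot be improved. Rates of estimation, and sharp bounds when the chance of an improvement varies with the truth, remain open.

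## Appendix A: Proof of Proposition 1

The proof has three parts. Section A.1 constructs the two unbiased estimators. Section A.2 describes the measures under which their means agree. Section A.3 compares the two structures.

We work in the units of Assumption 4, with $-1<\alpha\le1$. Let $\mathcal T$ be the space of $C^2$ functions on $\mathbb R$ with compact support in $(0,1)$. For $a\in C[0,1]$ and $x\in[0,1]$, define

$$V_+a(x)=\int_0^x(x-m)^\alpha h_+(m,x)\,a(m)\,dm,\qquad V_-a(x)=\int_x^1(m-x)^\alpha h_-(m,x)\,a(m)\,dm.$$

Both functions are continuous in $x$.

### A.1 Two Unbiased Estimators

**Lemma A.1.** *There are linear maps $A_\pm:\mathcal T\to C[0,1]$ and constants $C<\infty$ and $p\in[1,\infty)$ such that, for every $\psi\in\mathcal T$:*

*(a) $V_\pm A_\pm\psi=\psi$ on $[0,1]$.*

*(b) $|A_\pm\psi(m)|\le C\big(|\psi''(m)|+\|\psi''\|_{L^p}\big)$ for all $m\in[0,1]$.*

*(c) Let $t\in(0,1)$ and $a\in C[0,1]$. If $V_+a=\psi$ on $[0,t]$, then $A_+\psi=a$ on $[0,t]$. If $V_-a=\psi$ on $[t,1]$, then $A_-\psi=a$ on $[t,1]$.*

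**Proof.** By reflection, it suffices to treat $V_+$. If $\alpha=1$, let $I$ be the identity and $H=h_+$. If $\alpha<1$, let

$$If(x)=\int_0^x(x-s)^{-\alpha}f(s)\,ds,\qquad H(m,x)=\int_0^1(1-u)^{-\alpha}u^\alpha\,h_+\big(m,\,m+u(x-m)\big)\,du.$$

In both cases $H$ is $C^2$ and $H(x,x)>0$, and Fubini's theorem gives

$$IV_+a(x)=\int_0^x(x-m)H(m,x)\,a(m)\,dm.$$

The map $I$ is injective on $C[0,t]$ for every $t\in(0,1]$. Indeed, for $\alpha<1$, convolving $If$ with $x^\alpha$ gives a positive multiple of the second antiderivative of $f$.

The functions $IV_+a$ and $I\psi$ are $C^2$, and both vanish at $0$ together with their first derivatives. Also $(I\psi)''=I\psi''$, because $\psi$ vanishes near $0$. Differentiating twice, we find that $V_+a=\psi$ on $[0,t]$ if and only if

$$H(x,x)\,a(x)+\int_0^x\partial_x^2\big[(x-m)H(m,x)\big]\,a(m)\,dm=I\psi''(x)\quad\text{for }x\in[0,t].$$

This is a Volterra equation of the second kind with a continuous kernel, so it has a unique continuous solution on each $[0,t]$. Let $A_+\psi$ be the solution on $[0,1]$. This gives (a) and (c).

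Gronwall's inequality gives $|A_+\psi(m)|\le C(|I\psi''(m)|+\|I\psi''\|_{L^1})$. For $\alpha=1$, this is (b). For $\alpha<1$, choose a finite $p>\max\{1,1/(1-\alpha)\}$. Hölder's inequality gives $\|I\psi''\|_\infty\le C\|\psi''\|_{L^p}$, and (b) follows. ∎

### A.2 Agreement Forces Evaluation at a Point

**Lemma A.2.** *Fix $x\in\mathbb R$. Let $q_+$ and $q_-$ be finite nonnegative measures on $(0,1)$, concentrated on $\{m<x\}$ and $\{m>x\}$ respectively. Suppose that*

$$\int A_+\psi\,dq_+=\int A_-\psi\,dq_-=:T\psi\quad\text{for all }\psi\in\mathcal T.$$

*Then $T\psi=c\,\psi(x)$ for some constant $c\ge0$.*

**Proof.** If $x\notin(0,1)$, one of the measures is zero and we take $c=0$. Now let $x\in(0,1)$. Fix an even smooth function $\rho\ge0$ that is supported in $[-1,1]$, equals one near $0$ and is nonincreasing on $[0,\infty)$. For small $\eta>0$, put $\rho_\eta(m)=\rho((m-x)/\eta)$.

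**Step 1: $T$ is local.** Suppose that $\psi$ vanishes near $x$. Write $\psi=\psi_L+\psi_R$, with $\psi_L,\psi_R\in\mathcal T$ supported to the left and to the right of $x$. By Lemma A.1(c), $A_+\psi_R=0$ on $[0,x]$ and $A_-\psi_L=0$ on $[x,1]$. Thus $T\psi_R=T\psi_L=0$.

**Step 2: $T$ has order at most one.** Suppose that $\psi(x)=\psi'(x)=0$. By Step 1, $T\psi=T(\psi\rho_\eta)$. By Taylor's theorem, $(\psi\rho_\eta)''$ is bounded uniformly in $\eta$, and it vanishes outside $[x-\eta,x+\eta]$. Lemma A.1(b) then gives

$$|T\psi|\le C'\Big(q_+\big([x-\eta,x)\big)+\eta^{1/p}\Big)\longrightarrow0\quad\text{as }\eta\to0.$$

Hence there are constants $c$ and $e$ such that $T\psi=c\,\psi(x)+e\,\psi'(x)$ for all $\psi\in\mathcal T$.

**Step 3: $e=0$ and $c\ge0$.** Extend $h_+(m,y)\rho_\eta(m)$ by zero to all $m\in\mathbb R$. Then

$$V_+\rho_\eta(y)=\int_0^\infty u^\alpha\,h_+(y-u,y)\,\rho_\eta(y-u)\,du.$$

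This function is $C^2$ on $[0,1]$ and vanishes near $0$. Multiply it by a smooth cutoff that equals one on $[0,(1+x)/2]$ and vanishes near $1$. Call the result $\psi_\eta\in\mathcal T$.

By Lemma A.1(c), $A_+\psi_\eta=\rho_\eta\ge0$ on $[0,x]$, so $T\psi_\eta\ge0$. Differentiating under the integral and substituting $u=\eta v$, we find for small $\eta$ that

$$0<\psi_\eta(x)=O(\eta^{1+\alpha}),\qquad \psi_\eta'(x)=\eta^\alpha\,h_+(x,x)\int_0^1v^\alpha|\rho'(v)|\,dv+O(\eta^{1+\alpha}).$$

Dividing $T\psi_\eta\ge0$ by $\eta^\alpha$ and letting $\eta\to0$ gives $e\ge0$. The reflected argument, with $V_-$ and $q_-$, gives $e\le0$. Thus $e=0$, and $T\psi_\eta\ge0$ then implies $c\ge0$. ∎

### A.3 Comparing the Two Structures

Write $\mathbb E$ and $\tilde{\mathbb E}$ for expectations under $Q$ and $\tilde Q$. Write $\pi$ and $\tilde\pi$ for their functions in Assumption 2.

**Lemma A.3.** *Let $N$ be a $Q$-integrable function of $(X,Z_1,Z_2)$ such that $(Y,N)$ has the same distribution under $Q$ and $\tilde Q$. If $\mathbb E[N\mid X]=0$, then $\tilde{\mathbb E}[N\mid X]=0$.*

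**Proof.** Assumption 1 for $Q$ gives $\mathbb E[N\mid Y]=0$, so $\tilde{\mathbb E}[N\mid Y]=0$. Assumption 1 for $\tilde Q$ turns this into $\tilde{\mathbb E}\big[\tilde{\mathbb E}[N\mid X]\mid Y\big]=0$. Now apply Assumption 3. ∎

**Step 1: The probabilities of improvement agree.** Let $B=\{\Delta>0,\ M>\bar x\}$, where $\bar x$ is computed under $Q$. For a bounded measurable $\phi$, set

$$N=\phi(M,\Delta)\,\mathbf 1_B\,\big(\mathbf 1\{S=-1\}-\pi(\Delta)\big).$$

Under $Q$, we have $S^*=-1$ on $B$, so Assumption 2 gives $\mathbb E[N\mid X]=0$. Since $N$ is a function of observables, Lemma A.3 gives $\tilde{\mathbb E}[N\mid X]=0$. As $\phi$ is arbitrary,

$$\tilde Q(S=-1\mid X,M,\Delta)=\pi(\Delta)>1/2\quad\text{on }B.$$

By Assumption 2 for $\tilde Q$, the left side is either $\tilde\pi(\Delta)$ or $1-\tilde\pi(\Delta)$, and the latter is below one half. Thus $\tilde\pi(\Delta)=\pi(\Delta)$ almost surely on $B$. Assumption 4(iii) extends this equality to $\{\Delta>0\}$.

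**Step 2: The distributions of $(Y,M,\Delta,S^*)$ agree.** Under either structure, Assumptions 1 and 2 imply $\mathbb E[S\mid Y,X,M,\Delta]=(2\pi(\Delta)-1)S^*$ on $\{\Delta>0\}$. Therefore, on this event,

$$\mathbb E[S^*\mid Y,M,\Delta]=\frac{\mathbb E[S\mid Y,M,\Delta]}{2\pi(\Delta)-1}.$$

The right side is the same under both structures. It determines the conditional distribution of $S^*$, which equals $\pm1$ on this event and $0$ elsewhere.

**Step 3: The estimators are locally unbiased under $\tilde Q$.** For $\psi\in\mathcal T$, define

$$N_\pm\psi=\mathbf 1\{S^*=\pm1,\ 0<M<1\}\,\frac{A_\pm\psi(M)}{w(M)}.$$

Assumption 4(ii) shows that $\mathbf 1\{\Delta>0,\ 0<M<1\}/w(M)$ is integrable under $Q$, and hence under $\tilde Q$. It also gives, by Lemma A.1(a),

$$\mathbb E[N_\pm\psi\mid X]=V_\pm A_\pm\psi(X)=\psi(X).\tag{A.1}$$

By Step 2, Lemma A.3 applies to $N_+\psi-N_-\psi$. Thus $\tilde{\mathbb E}[N_+\psi\mid X]=\tilde{\mathbb E}[N_-\psi\mid X]$.

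Using a regular conditional distribution, define measures on $(0,1)$ by

$$q_\pm^x(dm)=\frac{\tilde Q(S^*=\pm1,\ M\in dm\mid X=x)}{w(m)}.$$

For $\tilde Q$-almost every $x$, they are finite and concentrated on $\{m<x\}$ and $\{m>x\}$ respectively. Outside a single null set, $\int A_+\psi\,dq_+^x=\int A_-\psi\,dq_-^x$ holds for all $\psi$ in a countable subset of $\mathcal T$ that is dense in the norm $\|\psi''\|_\infty$. By Lemma A.1(b), it then holds for all $\psi\in\mathcal T$. Lemma A.2 gives

$$\tilde{\mathbb E}[N_+\psi\mid X]=c(X)\,\psi(X),\tag{A.2}$$

where $c\ge0$ and $c=0$ outside $(0,1)$.

Fix $\psi_k\in\mathcal T$ with $0\le\psi_k\uparrow\mathbf 1_{(0,1)}$. The function $c$ is measurable, because $c(x)=\lim_k\int A_+\psi_k\,dq_+^x$.

**Step 4: The distributions of $(X,Y)$ agree.** Let $\xi$ be bounded and measurable. Combining Assumption 1, (A.1), Step 2 and (A.2), we obtain

$$\mathbb E[\xi(Y)\psi(X)]=\mathbb E[\xi(Y)N_+\psi]=\tilde{\mathbb E}[\xi(Y)N_+\psi]=\tilde{\mathbb E}[\xi(Y)\,c(X)\,\psi(X)].\tag{A.3}$$

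Take $\psi=\psi_k$ and let $k\to\infty$. With $\xi=1$, monotone convergence gives $\tilde{\mathbb E}[c(X)]=1$. With general $\xi$, dominated convergence gives

$$\tilde{\mathbb E}[\xi(Y)c(X)]=\mathbb E[\xi(Y)]=\tilde{\mathbb E}[\xi(Y)].$$

Assumption 3 now implies $c(X)=1$ almost surely under $\tilde Q$. In particular, $\tilde Q(0<X<1)=1$. By (A.3), $(X,Y)$ has the same distribution under both structures.

**Step 5: The structures agree.** For a bounded measurable $\phi$, let

$$r(x)=\mathbb E[\phi(Z_1,Z_2)\mid X=x]-\tilde{\mathbb E}[\phi(Z_1,Z_2)\mid X=x].$$

Step 4, Assumption 1 and observational equivalence imply $\tilde{\mathbb E}[r(X)\mid Y]=0$. Hence $r(X)=0$ by Assumption 3. The two structures thus share the distribution of $(X,Y)$ and the conditional distribution of the proxies given $X$. By Assumption 1, $Q=\tilde Q$. ∎

## Appendix B: Proof of Proposition 2

We construct the measurement processes, then the outcomes, and lastly verify Assumption 3. Fix $\alpha>1$. On $[0,1]$, let $\sigma(x)=x(1-x)$ and $\lambda=\sigma^2$.

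### B.1 The Measurement Processes

Under $Q$, let $X$ be uniform on $(0,1)$. Given $X=x$, let the pair $O=(M,S^*)$ have densities

$$f(x;m,1)=(x-m)_+^\alpha,\qquad f(x;m,-1)=(m-x)_+^\alpha\qquad\text{for }0<m<1.$$

Place the remaining mass at the point $(2,-1)$:

$$f(x;2,-1)=1-\frac{x^{\alpha+1}+(1-x)^{\alpha+1}}{\alpha+1}>\frac12.$$

Under $\tilde Q$, let $(X,O)$ have density

$$\tilde f(x;o)=f(x;o)+\eta\,\partial_x^2\big[\lambda(x)f(x;o)\big],\qquad 0<x<1,$$

where $\eta>0$ is small. Under both structures, let $\Delta=1$, and let $S=S^*$ with probability $\pi$, independently of $(Y,X,M)$.

We first check that $\tilde f\ge0$. With $u=x-m\neq0$, completing the square gives

$$\partial_x^2\big(\sigma^2|u|^\alpha\big)=|u|^{\alpha-2}\Big[\alpha(\alpha-1)\sigma^2+4\alpha\sigma\sigma'u+\lambda''u^2\Big]\ \ge\ |u|^\alpha\Big[\lambda''-\frac{4\alpha\,\sigma'^2}{\alpha-1}\Big].$$

The last bracket is bounded. Also, $f(\cdot\,;2,-1)$ is $C^2$ and exceeds one half. Hence $\partial_x^2(\lambda f)\ge-Cf$ almost everywhere, and $\tilde f\ge0$ for small $\eta$.

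Because $\alpha>1$, the function $\lambda f(\cdot\,;o)$ has an absolutely continuous derivative. The function and its derivative vanish at $0$ and $1$. Integrating by parts twice, we obtain, for every $\phi\in C^2[0,1]$ and every $o$,

$$\int_0^1\phi\,\tilde f\,dx=\int_0^1\big(\phi+\eta\lambda\phi''\big)f\,dx.\tag{B.1}$$

Taking $\phi=1$ shows that $\tilde f$ is a probability density. It vanishes almost everywhere that $f$ does, so $S^*=\operatorname{sign}(X-M)$ under both structures. Thus both satisfy Assumption 2. Moreover, $Q$ satisfies Assumption 4 with $w=h_\pm=1$.

### B.2 The Outcomes

Let $\ell$ be the standard logistic density, which satisfies $|\ell''|\le\ell$. Draw $Y$ independently of the proxies given $X=x$, with density

$$\ell(y-x)\ \text{ under }\tilde Q,\qquad \ell(y-x)+\eta\lambda(x)\,\ell''(y-x)\ \text{ under }Q.$$

For small $\eta$, both are probability densities with mean $x$. Applying (B.1) to $\phi(x)=\ell(y-x)$ shows that $(Y,O)$ has the same distribution under both structures. They are therefore observationally equivalent.

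Since $\mathbb E[Y\mid X]=X$, the standardized effect is the standard deviation of $X$. We have $\int_0^1\lambda=1/30$. Applying (B.1) to $\phi(x)=x$ and $\phi(x)=x^2$ gives

$$\beta=\sqrt{\tfrac1{12}}\ \text{ under }Q,\qquad \beta=\sqrt{\tfrac1{12}+\tfrac{\eta}{15}}\ \text{ under }\tilde Q.$$

### B.3 Both Outcomes Are Informative

Assumption 3 holds for $\tilde Q$ by the argument given after its statement. For $Q$, let $\phi\in L^1(0,1)$ satisfy $\mathbb E[\phi(X)\mid Y]=0$. Extend $\phi$ and $v=\lambda\phi$ by zero to $\mathbb R$. Then $\ell*\phi+\eta\,\ell''*v=0$. The Fourier transform of $\ell$ has no zeros, so

$$\phi+\eta v''=0$$

in the sense of distributions on $\mathbb R$.

It follows that $v$ has a version in $C^1(\mathbb R)$ that vanishes on $(-\infty,0]$. Hence $v'(x)\to0$ and $v(x)=o(x)$ as $x\downarrow0$. On $(0,1)$, this version solves $v''=-v/(\eta\lambda)$.

The nonnegative function $\mathcal E=v'^2+v^2/(\eta\lambda)$ tends to zero as $x\downarrow0$. On $(0,1/2)$, it satisfies

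$$\mathcal E'=-\frac{v^2\lambda'}{\eta\lambda^2}\le0.$$

Thus $v=0$ on $(0,1/2)$. Uniqueness for linear differential equations gives $v=0$ on $(0,1)$, and so $\phi=0$ almost everywhere. ∎

## Appendix C: Proof of Proposition 3

Let $G_n$ be the empirical distribution of the latent pairs $(X_i,Y_i)$. Let $P_n$ be the empirical distribution of the observables, and let $P$ be their population distribution. Almost surely, $G_n\to G_0$ and $P_n\to P$ weakly, and $n^{-1}\sum_i|Y_i|\to\mathbb E|Y|$. Replacing $o(n)$ proxy pairs does not affect these limits. We work on this event.

The map $(G,\kappa)\mapsto G\otimes\kappa$ is weakly continuous. Indeed, let $\phi$ be bounded and Lipschitz, and let $\kappa_j\to\kappa$ in $\mathcal K$. Then $\int\phi(x,y,z)\,\kappa_j(dz\mid x)$ converges uniformly in $(x,y)$ to a bounded continuous function.

The pair $(G_n,\kappa_0)$ is feasible, and its distance from $P_n$ tends to zero. The distance attained by $(\hat G,\hat\kappa)$ therefore tends to zero as well.

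The sequence $\hat G$ is tight, because $\mathcal X$ is compact and the $Y$-marginals converge. Since $\mathcal K$ is compact, every subsequence of $(\hat G,\hat\kappa)$ has a limit point $(G,\kappa)$. The structure $G\otimes\kappa$ has observable distribution $P$ and satisfies Assumptions 1, 2 and 4 with $\alpha\le1$.

Apply Proposition 1 with $G\otimes\kappa$ as $Q$ and the data-generating process as $\tilde Q$. It gives $G=G_0$, so $\hat G\to G_0$ weakly.

Finally, $X$ is bounded and $Y$ is uniformly integrable under the distributions $\hat G$. Hence $Cov(X,Y)$ and $Var(X)$ converge, and $\hat\beta\to\beta$. ∎
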